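# A NOTE ON THE MULTIPLE-SET SPLIT CONVEX FEASIBILITY PROBLEM WITH UNBOUNDED DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an asynchronous form of the Masad–Reich algorithm in Hilbert space, in which the last step computed for each constraint is stored and reused. If the problem has a solution, or merely a generalized one, we prove weak convergence for the original range of step sizes, with no bound on the delays or on the gaps in the control. Each constraint must be revisited infinitely often, and its successive evaluations must not overlap. Convergence is in norm if the sets are symmetric or the solution set has an interior point.

2020 *Mathematics Subject Classification.* 47H09, 47J26, 90C25.

*Key words and phrases.* Asynchronous algorithm, averaged mapping, Hilbert space, split feasibility problem, unbounded delays, unrestricted control.

Throughout this note, $H_1$ and $H_2$ are real Hilbert spaces, $|\cdot|$ stands for the norm of either one, and $P_K$ is the nearest point projection onto $K$. We are given nonempty closed convex sets $\Omega,C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, and nonzero bounded linear operators $T_1,\dots,T_r:H_1\to H_2$. The *multiple-set split convex feasibility problem* (MSCFP) asks for a point $x^*$ with

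$$x^*\in\Omega\cap C_1\cap\dots\cap C_p\quad\text{and}\quad T_jx^*\in Q_j,\quad 1\le j\le r. \tag{1}$$

It originates in [7] and was posed in this form by Masad and Reich [16]. For positive weights $\alpha_i$ and $\beta_j$, put

$$f(x):=\frac12\sum_{i=1}^p\alpha_i|x-P_{C_i}x|^2+\frac12\sum_{j=1}^r\beta_j|T_jx-P_{Q_j}T_jx|^2, \tag{2}$$

$G:=\nabla f$ and $L:=\sum_i\alpha_i+\sum_j\beta_j\|T_j\|^2$. Let $Z$ be the set of minimizers of $f$ over $\Omega$, the *generalized solutions*. When (1) is solvable, $Z$ is its solution set. The main theorem of [16] says that in this case, for $0<s<2/L$, the sequence

$$x_n=P_\Omega[x_{n-1}-sGx_{n-1}],\quad n=1,2,\dots, \tag{3}$$

converges weakly to a solution.

Each step of (3) has to wait for all $p+r$ projections. If one treats only a few constraints per step, the standard weak convergence theorems require every constraint to recur within a fixed number of steps (see, for example, [2] and [17]). For products of projections taken in an arbitrary order, weak convergence is known for subspaces [1] and for three convex sets [11], while norm convergence can fail even for three subspaces [14]. We show that if old steps are remembered, then neither the order nor the waiting times need be restricted.

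Set $m:=p+r$. For $1\le i\le p$ and $1\le j\le r$, let

$$\omega_i:=\frac{\alpha_i}{L},\qquad f_i(x):=\frac{|x-P_{C_i}x|^2}{2},\qquad \omega_{p+j}:=\frac{\beta_j\|T_j\|^2}{L},\qquad f_{p+j}(x):=\frac{|T_jx-P_{Q_j}T_jx|^2}{2\|T_j\|^2}.$$

Then $\sum_k\omega_k=1$ and $f=L\sum_k\omega_kf_k$. With $U_k:=I-sL\nabla f_k$, we consider the algorithm

$$x_n=P_\Omega\Big[\sum_{k=1}^m\omega_kU_kx_{\tau_k(n)}\Big],\quad n=1,2,\dots. \tag{4}$$

Here $\tau_k(n)\in\{0,\dots,n-1\}$ is the index of the iterate from which the stored $k$th term was computed. We make two assumptions for each $k$.

**(A1)** The function $\tau_k$ is nondecreasing and $\tau_k(n)\to\infty$.

**(A2)** If $\tau_k(n+1)>\tau_k(n)$, then $\tau_k(\tau_k(n+1))=\tau_k(n)$.

Condition (A2) says that a new evaluation of $U_k$ starts from an iterate which already incorporates the previous one. Three cases should be kept in mind.

- *The synchronous case.* If $\tau_k(n)=n-1$ for all $k$ and $n$, then (4) is (3).
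- *Block updates.* After a full first step, an arbitrary block of terms is refreshed at each step, so that $\tau_k(n+1)\in\{\tau_k(n),n\}$. Then (A2) is automatic, and (A1) means that each index is chosen infinitely often.
- *Independent processors.* Processor $k$ reads the current iterate, computes for an arbitrary finite time, delivers its result, and at some later moment reads again. Both conditions hold.

The scheme (4) itself is not new. With block updates it belongs to the family of incremental methods in [9] and [15]. The closest result in Hilbert space is due to Combettes and Glaudin [8]. They prove weak convergence for block updates of averaged mappings, which may also vary with $n$, assuming that for some fixed $K$ every index is refreshed in any $K$ consecutive steps. Mishchenko, Iutzeler and Malick [18] study the model with independent processors and allow unbounded delays, but in Euclidean space. Hannah and Yin [13] treat unbounded delays for a different method, with random coordinates and step sizes adapted to the delays. Recent block-iterative methods for split problems in Euclidean space can be found in [10]. We know of no earlier weak convergence theorem for (4) in infinite dimensions without a bound on the gaps, even for block updates.

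As in [18], we measure time in epochs. Let $\tau(n):=\min_k\tau_k(n)$ and define

$$e(0):=0,\qquad e(n):=e(\tau(n))+1,\qquad E_\nu:=\{n\ge0\mid e(n)=\nu\}.$$

Thus a new epoch begins once all the stored terms come from the current one. In the synchronous case $e(n)=n$. We write $\omega:=\min_k\omega_k$, and for $0<\kappa\le1$ we put

$$M:=180\,\kappa^{-1/2}\omega^{-7/2}.$$

Here is our main result.

**Theorem 1.** *Let $x_0\in H_1$ and $0<s<2/L$, and assume (A1) and (A2). If the MSCFP has a solution, or more generally if $Z\ne\emptyset$, then the sequence $(x_n)$ defined by (4) converges weakly to a point of $Z$. Moreover, with $D:=\operatorname{dist}(x_0,Z)$ and $\kappa:=\min\{1,2/(sL)-1\}$, we have*

$$\big|x_n-P_\Omega[x_n-sGx_n]\big|\le\frac{2MD}{\sqrt{e(n)}},\quad n\ge1, \tag{5}$$

*the left-hand side of (5) is $o(e(n)^{-1/2})$, and*

$$\sum_{\nu=1}^\infty\max_{n\in E_\nu}\Big(f(x_n)-\min_\Omega f\Big)\le\frac{2M^2D^2}{s}. \tag{6}$$

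*If $Z=\emptyset$, then $(x_n)$ is unbounded.*

Neither the admissible step sizes nor the constants depend on the delays.

We derive Theorem 1 from a result on general averaged mappings. Let $H$ be a real Hilbert space. Any finitely many averaged mappings $U_0,\dots,U_m:H\to H$ satisfy, for some common $\kappa\in(0,1]$,

$$|U_kx-U_ky|^2+\kappa\,|(x-y)-(U_kx-U_ky)|^2\le|x-y|^2,\quad x,y\in H; \tag{7}$$

see [3, Proposition 4.35]. Given positive weights $\omega_1,\dots,\omega_m$ with sum $1$, let $S:=U_0\circ\sum_{k=1}^m\omega_kU_k$, and let $F(S)$ be its fixed point set. The mappings $U_k$ need not have a common fixed point.

**Theorem 2.** *Assume (7), (A1) and (A2), let $x_0\in H$, and let*

$$x_n=U_0\Big[\sum_{k=1}^m\omega_kU_kx_{\tau_k(n)}\Big],\quad n=1,2,\dots. \tag{8}$$

*If $F(S)\neq\emptyset$, then $(x_n)$ converges weakly to a point of $F(S)$,*

$$|x_n-Sx_n|\le 2M\operatorname{dist}(x_0,F(S))\,e(n)^{-1/2},\quad n\ge1,$$

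*and $|x_n-Sx_n|=o(e(n)^{-1/2})$. If $F(S)=\emptyset$, then $(x_n)$ is unbounded.*

The proof rests on five lemmata, in which the hypotheses of Theorem 2 are in force. The main point is that an epoch, however long, cannot carry the iterates far.

Call $\tau_1(n),\dots,\tau_m(n)$ the *parents* of $n\ge1$. Parents are *ancestors of order one*, their parents are ancestors of order two, and so on.

**Lemma 3.** (a) *The function $e$ is nondecreasing, and each $E_\nu$ is finite and nonempty. If $n\in E_\nu$ with $\nu\ge1$, then all the parents of $n$ lie in $E_{\nu-1}\cup E_\nu$, and at least one lies in $E_{\nu-1}$.*

(b) *If $\nu\ge1$, $n\in E_\nu$ and $n'\in E_{\nu+1}$, then some parent of $n$ is an ancestor of $n'$ of order at most three.*

*Proof.* (a) Since $\tau(n)\le\tau(n+1)\le n$, induction shows that $e$ is nondecreasing. If $e(n)\ge\nu$ for $n\ge N$, then $e(n)\ge\nu+1$ as soon as $\tau(n)\ge N$. Hence $e(n)\to\infty$. The remaining assertions follow from $e(\tau(n))=e(n)-1$ and $\tau(n)\le\tau_k(n)<n$.

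(b) We first observe that

$$1\le n\le l\ \text{ and }\ \tau_k(l)\le n\quad\Longrightarrow\quad\tau_k(n)\in\{\tau_k(l),\ \tau_k(\tau_k(l))\}. \tag{9}$$

Indeed, put $q:=\tau_k(l)$ and suppose that $\tau_k(n)<q$. Let $t\in[n,l)$ be the last index with $\tau_k(t)<q$. Then $\tau_k(t+1)=q$, so $\tau_k(q)=\tau_k(t)$ by (A2). Since $q\le n\le t$, monotonicity gives $\tau_k(n)=\tau_k(q)$.

If $\tau(n')\le n$, take $l:=n'$. Otherwise take $l:=\tau(n')$; then $l\in E_\nu$, so $\tau(l)\in E_{\nu-1}$ and $\tau(l)<n<l$. In either case apply (9) with an index $k$ for which $\tau_k(l)=\tau(l)$. □

Next comes a maximum principle. Its error term does not depend on the length of the epoch.

**Lemma 4.** *Let $\nu\ge1$ and $\eta\ge0$. If real numbers $b_n$ satisfy $b_n\le\sum_k\omega_kb_{\tau_k(n)}+\eta$ for all $n\in E_\nu$, then*

$$\max_{E_\nu}b_n\le\max_{E_{\nu-1}}b_n+\eta/\omega.$$

*Proof.* Denote the two maxima by $B_\nu$ and $B_{\nu-1}$. We may assume that $B_\nu>B_{\nu-1}$. At an index where $B_\nu$ is attained, Lemma 3(a) yields $B_\nu\le\omega B_{\nu-1}+(1-\omega)B_\nu+\eta$. □

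Given $z\in F(S)$, put $a_n:=|x_n-z|^2$ and $A_\nu:=\max_{E_\nu}a_n$, and choose $n_\nu\in E_\nu$ with $a_{n_\nu}=A_\nu$. The monotonicity of such maxima is also the starting point of [18].

**Lemma 5.** *For every $z\in F(S)$ and $n\ge1$,*

$$a_n+\frac\kappa3\sum_k\omega_k|x_n-x_{\tau_k(n)}|^2\le\sum_k\omega_ka_{\tau_k(n)}. \tag{10}$$

*In particular, $(A_\nu)$ is nonincreasing.*

*Proof.* Write $y:=x_n-z$, $y_k:=x_{\tau_k(n)}-z$, $t_k:=U_kx_{\tau_k(n)}-U_kz$ and $t:=\sum_k\omega_kt_k$. By (7) and the variance identity,

$$|t_k|^2+\kappa|y_k-t_k|^2\le|y_k|^2,\qquad |t|^2+\sum_k\omega_k|t_k-t|^2=\sum_k\omega_k|t_k|^2,\qquad |y|^2+\kappa|t-y|^2\le|t|^2.$$

Since $\kappa\le1$, it follows that

$$|y|^2+\kappa\sum_k\omega_k\big(|y_k-t_k|^2+|t_k-t|^2+|t-y|^2\big)\le\sum_k\omega_k|y_k|^2.$$

The expression in parentheses is at least $|y_k-y|^2/3$, which proves (10). The last assertion follows from Lemma 4 with $\eta=0$. □

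The following lemma takes the place of both compactness and a bound on the delays. For $\nu\ge1$, let

$$\Delta_\nu:=\operatorname{diam}\{x_n\mid n\in E_{\nu-1}\cup E_\nu\}.$$

**Lemma 6.** *For every $z\in F(S)$, we have $\sum_{\nu\ge1}\Delta_\nu^2\le M^2|x_0-z|^2$.*

*Proof.* Set $A_{-2}:=A_{-1}:=A_0=|x_0-z|^2$. For $\nu\ge0$, define

$$u_\nu:=x_{n_{\nu+1}},\qquad\delta_\nu:=A_{\nu-2}-A_{\nu+1},\qquad\varepsilon_\nu:=3\Big(\frac{3\delta_\nu}{\kappa\omega^3}\Big)^{1/2}.$$

Since $\sum_\nu\delta_\nu\le3A_0$, the $\ell^2$ norm of $(\varepsilon_\nu)$ satisfies

$$\|\varepsilon\|_2\le9\,\kappa^{-1/2}\omega^{-3/2}|x_0-z|. \tag{11}$$

We claim that

$$|x_q-u_\nu|\le\varepsilon_\nu\quad\text{for every ancestor $q$ of $n_{\nu+1}$ of order at most three.} \tag{12}$$

To see this, let $d_n:=A_{\nu-2}-a_n$. This number is nonnegative whenever $e(n)\ge\nu-2$. If $n\ge1$ and $e(n)\ge\nu-1$, then (10) reads

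$$\sum_k\omega_k\Big(d_{\tau_k(n)}+\frac\kappa3|x_n-x_{\tau_k(n)}|^2\Big)\le d_n,$$

and all the summands are nonnegative. Hence each expression in parentheses is at most $d_n/\omega$. Start from $d_{n_{\nu+1}}=\delta_\nu$ and pass to a parent at most three times. The epoch number drops by at most one each time, so each passage moves the iterate by at most $(3\delta_\nu/(\kappa\omega^3))^{1/2}$. This proves (12).

Now put

$$\rho_\nu:=\max_{n\in E_\nu}|x_n-u_\nu|\quad(\nu\ge0),\qquad\rho'_\nu:=\max_{n\in E_{\nu-1}}|x_n-u_\nu|\quad(\nu\ge1).$$

As $E_0=\{0\}$ and $0$ is a parent of $n_1$, we have $\rho_0\le\varepsilon_0$. Let $\nu\ge1$. By Lemma 3(b) and (12),

$$\text{every $n\in E_\nu$ has a parent $q$ with $|x_q-u_\nu|\le\varepsilon_\nu$.} \tag{13}$$

For $n=n_\nu$, this parent also satisfies $|x_q-u_{\nu-1}|\le\varepsilon_{\nu-1}$, by (12). Therefore $|u_\nu-u_{\nu-1}|\le\varepsilon_\nu+\varepsilon_{\nu-1}$, and

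$$\rho'_\nu\le\rho_{\nu-1}+\varepsilon_\nu+\varepsilon_{\nu-1}. \tag{14}$$

All the mappings in (8) are nonexpansive. Hence, for $n\in E_\nu$, (12) and (13) give

$$\begin{aligned}|x_n-u_\nu|&\le\sum_k\omega_k|x_{\tau_k(n)}-x_{\tau_k(n_{\nu+1})}|\\&\le\varepsilon_\nu+\sum_k\omega_k|x_{\tau_k(n)}-u_\nu|\\&\le2\varepsilon_\nu+(1-\omega)\max\{\rho_\nu,\rho'_\nu\}.\end{aligned}$$

If $\rho_\nu\ge\rho_\nu'$, this yields $\rho_\nu\le2\varepsilon_\nu/\omega$. Otherwise we use (14). In both cases,

$$\rho_\nu\le(1-\omega)\rho_{\nu-1}+\frac3\omega\varepsilon_\nu+\varepsilon_{\nu-1}. \tag{15}$$

Taking $\ell^2$ norms over finite initial segments, we obtain $\|\rho\|_2\le4\omega^{-2}\|\varepsilon\|_2$. Finally,

$$\Delta_\nu\le2\max\{\rho_\nu,\rho'_\nu\}\le2(\rho_\nu+\rho_{\nu-1}+\varepsilon_\nu+\varepsilon_{\nu-1}).$$

Thus $\|\Delta\|_2\le20\,\omega^{-2}\|\varepsilon\|_2$, and (11) completes the proof. □

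To estimate every iterate, we need a substitute for the monotonicity of $|x_n-x_{n-1}|$ in the synchronous case. Let $\theta_k(n)$ be the smallest value of $\tau_k$ exceeding $\tau_k(n)$. By (A2), $\tau_k(\theta_k(n))=\tau_k(n)$. Put $\sigma_k(n):=\min\{n,\theta_k(n)\}$ and

$$V_n:=\sum_k\omega_k\big(|x_{\tau_k(n)}-x_{\sigma_k(n)}|+|x_{\sigma_k(n)}-x_n|\big),\quad n\ge1.$$

**Lemma 7.** *The sequence $(V_n)$ is nonincreasing, and $|x_n-Sx_n|\le V_n\le2\Delta_{e(n)}$.*

*Proof.* Nonexpansiveness gives $|x_n-Sx_n|\le\sum_k\omega_k|x_{\tau_k(n)}-x_n|\le V_n$. The upper bound on $V_n$ follows from $\tau_k(n)\le\sigma_k(n)\le n$ and Lemma 3(a).

Let $h:=|x_{n+1}-x_n|$ and $J:=\{k\mid\tau_k(n+1)>\tau_k(n)\}$. For $k\in J$ we have $\tau_k(n+1)=\theta_k(n)=\sigma_k(n)$. Hence

$$h\le\sum_{k\in J}\omega_k|x_{\tau_k(n)}-x_{\sigma_k(n)}|. \tag{16}$$

If $k\in J$, then $\tau_k(\theta_k(n+1))=\tau_k(n+1)>\tau_k(n)$. This forces $\theta_k(n+1)>n$, so $\sigma_k(n+1)=n+1$. The $k$th parenthesis in $V_{n+1}$ is therefore

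$$|x_{\sigma_k(n)}-x_{n+1}|\le|x_{\sigma_k(n)}-x_n|+h.$$

If $k\notin J$, then either $\sigma_k(n+1)=\sigma_k(n)$, or $\sigma_k(n)=n$ and $\sigma_k(n+1)=n+1$. In both cases the $k$th parenthesis grows by at most $h$. Summing over $k$ and using (16), we get

$$V_{n+1}\le V_n-\sum_{k\in J}\omega_k|x_{\tau_k(n)}-x_{\sigma_k(n)}|+h\le V_n.\qquad\square$$

*Proof of Theorem 2.* Suppose that $F(S)\ne\emptyset$. By Lemma 6, $\Delta_\nu\to0$. For each $z\in F(S)$, the sequence $(A_\nu)$ converges by Lemma 5, and

$$\sqrt{A_\nu}-\Delta_\nu\le|x_n-z|\le\sqrt{A_\nu},\quad n\in E_\nu.$$

Hence $\lim_n|x_n-z|$ exists. Also $|x_n-Sx_n|\le\Delta_{e(n)}\to0$, so every weak cluster point of $(x_n)$ lies in $F(S)$ by the demiclosedness principle [3, Corollary 4.28]. These two facts imply weak convergence to a point of $F(S)$ by Opial's lemma [3, Lemma 2.47].

If $n\in E_\nu$, Lemma 7 shows that $V_n\le2\Delta_\mu$ for all $1\le\mu\le\nu$. Therefore

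$$\nu V_n^2\le4\sum_{\mu\ge1}\Delta_\mu^2\qquad\text{and}\qquad\nu V_n^2\le8\sum_{\mu>\nu/2}\Delta_\mu^2.$$

Together with Lemma 6, these inequalities give both estimates of $|x_n-Sx_n|$.

Finally, suppose only that $(x_n)$ is bounded. The function $\varphi(y):=\limsup_n|x_n-y|^2$ has a unique minimizer $y^*$, the asymptotic center of $(x_n)$ [12]. Since

$$|x_n-Sy^*|^2\le\sum_k\omega_k|x_{\tau_k(n)}-y^*|^2$$

and $\tau_k(n)\to\infty$, we have $\varphi(Sy^*)\le\varphi(y^*)$. Thus $y^*\in F(S)$. □

*Proof of Theorem 1.* Put $\lambda:=sL\in(0,2)$ and $g_k:=\nabla f_k$. Then

$$g_i=I-P_{C_i},\qquad g_{p+j}=\|T_j\|^{-2}T_j^*(I-P_{Q_j})T_j.$$

Since $I-P_K$ is firmly nonexpansive for every nonempty closed convex set $K$, we have $\langle g_kx-g_ky,x-y\rangle\ge|g_kx-g_ky|^2$ for each $k$. Consequently,

$$|U_kx-U_ky|^2\le|x-y|^2-\Big(\frac2\lambda-1\Big)|\lambda g_kx-\lambda g_ky|^2.$$

So $U_1,\dots,U_m$ and $U_0:=P_\Omega$ satisfy (7) with the stated $\kappa$. Moreover, $S=P_\Omega(I-sG)$ and $F(S)=Z$. Theorem 2 now gives everything except (6).

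Let $n\ge1$ and $y\in\Omega$, and write $y_k:=x_{\tau_k(n)}$. By the variational characterization of $P_\Omega$,

$$\sum_k\omega_k\langle y_k-x_n,y-x_n\rangle\le\lambda\sum_k\omega_k\langle g_ky_k,y-x_n\rangle.$$

Since $f_k$ is convex and $g_k$ is $1$-Lipschitz,

$$\langle g_ky_k,y-x_n\rangle\le f_k(y)-f_k(x_n)+\tfrac12|x_n-y_k|^2.$$

We combine these inequalities with the identity

$$2\langle y_k-x_n,y-x_n\rangle=|y_k-x_n|^2+|y-x_n|^2-|y_k-y|^2.$$

Using $\lambda-1<1$, we arrive at

$$|x_n-y|^2\le\sum_k\omega_k|x_{\tau_k(n)}-y|^2+2s\big(f(y)-f(x_n)\big)+\Delta_{e(n)}^2. \tag{17}$$

Let $z:=P_Zx_0$ and $\nu\ge1$. With $y=z$ and $n=n_\nu$, inequality (17) gives

$$2s\big(f(x_{n_\nu})-f(z)\big)\le A_{\nu-1}-A_\nu+\Delta_\nu^2.$$

With $y=x_{n_\nu}$ and any $n\in E_\nu$, it gives $2s\big(f(x_n)-f(x_{n_\nu})\big)\le2\Delta_\nu^2$. Add the two bounds and sum over $\nu$. By Lemma 6, the left-hand side of (6) is at most $(1+3M^2)D^2/(2s)$, which does not exceed $2M^2D^2/s$. □

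Weak convergence cannot be replaced by norm convergence in Theorem 1, since the latter may fail even for (3); see [4, Theorem 5.1] and [16]. Masad and Reich single out two situations in which (3) does converge in norm. Both survive the delays. Their argument for symmetric sets uses the powers of a single odd mapping and is not available here. We adapt instead Bruck's idea [6] of measuring distances from the reflection of a late iterate. Part (b) extends an argument of Moreau [19].

**Theorem 8.** *Let $0<s<2/L$ and assume (A1) and (A2). The sequence $(x_n)$ defined by (4) converges in norm to a point of $Z$ in each of the following cases:*

(a) *for some $z\in H_1$, the sets $\Omega-z$, $C_i-z$ and $Q_j-T_jz$ are all symmetric with respect to the origin;*

(b) *$Z$ has an interior point.*

*Proof.* (a) After a translation we may take $z=0$. Then $0$ solves (1), $f$ is even and $\Omega=-\Omega$. Let $x^*$ be the weak limit of $(x_n)$. The proof of Theorem 2 shows that $A:=\lim_n|x_n|^2$ exists.

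Put $v_\nu:=x_{n_\nu}$. By (6), $\sum_\nu f(v_\nu)<\infty$, so $\nu f(v_\nu)\to0$ along some subsequence. Fix $\mu\ge1$ and let $\nu>\mu$. Apply (17) with $y=-v_\nu$, discard the term $-2sf(x_n)$, and use Lemma 4 in the epochs $\mu+1,\dots,\nu$. This gives

$$4|v_\nu|^2\le\max_{n\in E_\mu}|x_n+v_\nu|^2+\frac1\omega\Big(2s\nu f(v_\nu)+\sum_{l>\mu}\Delta_l^2\Big).$$

The set $E_\mu$ is finite. Letting $\nu\to\infty$ along the subsequence, we obtain

$$4A\le\max_{n\in E_\mu}\big(|x_n|^2+2\langle x_n,x^*\rangle+A\big)+\frac1\omega\sum_{l>\mu}\Delta_l^2.$$

Now let $\mu\to\infty$. It follows that $4A\le2A+2|x^*|^2$, that is, $A\le|x^*|^2$. Since $|x_n-x^*|^2\to A-|x^*|^2$, the convergence is in norm.

(b) Suppose that $Z$ contains the closed ball with center $z$ and radius $\gamma>0$, and define $a_n$, $A_\mu$ and $n_\mu$ using this $z$. Let $e(n)\ge\mu\ge1$ and let $v$ be a unit vector. By Lemma 5, applied to $z+\gamma v$, there is $n'\in E_\mu$ with $|x_n-z-\gamma v|\le|x_{n'}-z-\gamma v|$. Hence

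$$2\gamma\langle x_{n'}-x_n,v\rangle\le a_{n'}-a_n\le A_\mu-a_n.$$

Since $|x_{n'}-x_{n_\mu}|\le\Delta_\mu$ and $v$ is arbitrary,

$$|x_{n_\mu}-x_n|\le\Delta_\mu+\frac{A_\mu-a_n}{2\gamma}.$$

The sequences $(a_n)$ and $(A_\mu)$ have the same limit, and $\Delta_\mu\to0$. So $(x_n)$ is a Cauchy sequence. □

Part (a) covers every solvable problem in which all the sets are closed affine subspaces. Thus the three subspaces of [14], whose projections diverge in norm when multiplied in a suitable order, cause no difficulty for (4) in any order that uses each of them infinitely often.

Condition (A2) cannot be omitted, even on the real line and with bounded delays. The failure of asynchronous averaging without some such condition is a classical phenomenon (cf. [5, Chapter 7]). Take

$$H_1=H_2=\Omega=Q_1=\mathbb R,\qquad C_1=(-\infty,0],\qquad T_1=I,\qquad\alpha_1=\beta_1=1,\qquad s=\tfrac34.$$

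Then $L=2$, $U_1x=x-\frac32\max\{x,0\}$ and $U_2=I$. Let $(\tau_1(n),\tau_2(n))$ equal $(0,n-1)$ for $n\le3$ and $(n-2,n-2)$ for $n\ge4$, so that (A1) holds. Starting from $x_0=4$, we get $x_1=1$, after which the sequence alternates forever between $-\frac12$ and $-\frac54$.

Nor can the range of $s$ be enlarged in general. If we replace $C_1$ and $Q_1$ in this example by $\{0\}$, then (3) becomes $x_n=(1-sL)^nx_0$.

We do not claim that the constant $M$, or the order of the bound (5), is optimal. For block updates the dependence on the weights can be removed. In that case $\sigma_k(n)=n$, so (10) gives $V_{n_\nu}^2\le3(A_{\nu-1}-A_\nu)/\kappa$. When $F(S)\ne\emptyset$, Lemma 7 therefore yields

$$|x_n-Sx_n|^2\le\frac{3\operatorname{dist}(x_0,F(S))^2}{\kappa\,(e(n)-1)}\qquad\text{whenever }e(n)\ge2.$$

We close by noting that computational errors need only be summable over the epochs. Assume that $F(S)\ne\emptyset$, and let $(\tilde x_n)$ satisfy (8) up to additive errors $h_n$ with

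$$\sum_{\nu\ge1}\max_{n\in E_\nu}|h_n|<\infty.$$

For each $\mu$, let $(x_n^\mu)$ agree with $(\tilde x_n)$ when $e(n)\le\mu$ and obey (8) exactly afterwards. By Lemma 4,

$$\sup_n|\tilde x_n-x_n^\mu|\le\frac1\omega\sum_{\nu>\mu}\max_{n\in E_\nu}|h_n|.$$

For the sequence $(x_n^\mu)$, the numbers $A_\nu$ are nonincreasing for $\nu\ge\mu$, and (14) and (15) hold for $\nu\ge\mu+3$. Hence its diameters $\Delta_\nu$ tend to zero. As in the proof of Theorem 2, it converges weakly to some $z^\mu\in F(S)$. The displayed bound shows that $(z^\mu)$ is a Cauchy sequence and that $(\tilde x_n)$ converges weakly to its limit, which belongs to $F(S)$.
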